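\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\safe}{\mathsf{sfrch}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\km}{k_{\max}}

\title{Resilience to Dense Failures by a Single Lifting Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our goal is a short proof that optimal recovery from scarce faults can be
synthesized efficiently. A finite system is \emph{$k$-resilient} if it can be
controlled to recover, again and again, from bursts of up to $k$ failures.
Huang, Peled, Schewe, and Wang gave polynomial time bounds for finding the
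largest such $k$ and a memoryless controller, even if repairs are only assumed
to be fair and the controller may not wait for them. We prove their theorem
with a loop that keeps one integer per state and increments it whenever a
backward search misses the state. The fairness assumption has three natural
readings, and we cover all of them. If fairness is required per state or per
transition, the bound for optimal control improves by the number of states and
by a logarithmic factor. If it is required only of all repairs collectively,
the proof needs one more search rule and one more lemma, and only the
logarithmic factor is saved.
\end{abstract}

\section{Introduction}

We consider the control of systems whose failures are rare, but may come in
bursts. Huang, Peled, Schewe, and Wang~\cite{HPSW12} model this by a game. A
protagonist has to stay in a good region $G$ until a failure occurs, and then
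has to return to $G$, while an antagonist injects up to $k$ failures. Her
winning states form the set $\safe_k(G)$. The greatest fixed point $\res_k(G)$
of this operator below $G$ is the set of $k$-resilient states, and the
resilience level $\km$ is the largest $k$ for which the initial state is
$k$-resilient. Theorem~3.18 of~\cite{HPSW12} bounds the cost of these three
objects in the most demanding setting of that paper, where repairs happen after
an unknown delay and the protagonist has to keep moving in the meantime.

The route taken in~\cite{HPSW12} has several layers. A reachability game with
fairness is solved for each of $k$ limited regions in turn. A safety kernel
then gives $\safe_k$, an outer iteration gives $\res_k$, and doubling followed
by binary search gives $\km$.

We replace these layers by one loop. Every state carries a \emph{depth}, a
lower estimate of the number of failures that the antagonist must have spent
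before the protagonist can win from there. A backward search finds the states
whose estimate is too low, and their depth is incremented. The proof consists
of two observations: the depths never overshoot, and once they are stable, the
last search has found a winning memoryless strategy.

\paragraph{Comparison.}
The fairness requirement of~\cite{HPSW12} is stated informally, and the proof
of Theorem~3.18 is deferred to an appendix that the arXiv version does not
contain. We therefore prove the theorem under each of the three readings of
fairness defined in Section~\ref{sec:prelim}. For a system with $n$ states,
size $m$, and finite resilience level, the running times are as follows.
\begin{center}
\begin{tabular}{lccc}
 & $\safe_k$ & $\res_k$ & $\km$ and optimal control\\ \hline
\cite[Theorem 3.18]{HPSW12} & $O(knm)$ & $O(kn^2m)$ & $O(n^2m\,\km\log\km)$\\
here, state or transition fairness & $O(knm)$ & $O(knm)$ & $O(nm\,\km)$\\
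here, collective fairness & $O(knm)$ & $O(kn^2m)$ & $O(n^2m\,\km)$
\end{tabular}
\end{center}
We also recover the time bounds for the two easier settings of~\cite{HPSW12}.
The only outside result we use is that strongly connected components can be
computed in linear time~\cite{Tarjan}, and we need it only for collective
fairness.

\paragraph{Related Work.}
The model and the theorem are from~\cite{HPSW12}. Our search rule adapts the
attractor rule used there for a protagonist who \emph{may} wait. The journal
sequel~\cite{HPSW16} expresses resilience in an extension of the
alternating-time $\mu$-calculus. Reachability games with transition fairness
are usually solved by a nested fixed point, see~\cite{BMMSS}.

Raising labels until they certify a memoryless strategy is the method of
progress measures for parity games~\cite{Jur} and energy games~\cite{BCDGR}.
Merging nested greatest fixed points into one is also a classical
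idea~\cite{Bekic}. Labels are reused after a monotone change of the instance in
dynamic algorithms for B\"uchi games~\cite{CH}, and in the sweep over burst
sizes of Dong and Li~\cite{DL}.

States are ranked by the total number of disturbances they tolerate
in~\cite{DNT,NWZ}. Budgets that are refilled appear in consumption
games~\cite{BCKN} and consumption Markov decision processes~\cite{BBNOTT}; the
latter work discards unusable reload states in an outer loop, much like the
iteration for $\res_k$. Our contribution is to show that one labelling accounts
for the failure budget, the good region, and the search for $\km$ at once.

\section{Preliminaries}
\label{sec:prelim}

A \emph{transition system with failures}
$\T=(S,\iota,\tau_c,\tau_r,\tau_u,F)$ has
\begin{itemize}
\item a finite set $S$ of states, with an initial state $\iota$ and error
states $F\subseteq S$,
\item \emph{controlled} and \emph{repair} transitions
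$\tau_c,\tau_r\subseteq(S\smallsetminus F)\times(S\smallsetminus F)$, and
\item \emph{failure} transitions $\tau_u\subseteq(S\smallsetminus F)\times S$.
\end{itemize}
A controlled transition leaves every non-error state. The size of $\T$ is
$|\T|=\max\{|S|,|\tau_c\cup\tau_r\cup\tau_u|\}$.

A \emph{move} at a non-error state $s$ consists of all repair transitions
leaving $s$ and one controlled transition leaving $s$. (Offering several
controlled transitions, as~\cite{HPSW12} permits, would only give the
antagonist more options.) This is the \emph{alternative setting}
of~\cite{HPSW12}. In the \emph{abstaining setting}, the controlled transition
may be omitted if $s$ has a repair transition. In the \emph{basic setting},
$\tau_r=\emptyset$. Our arguments apply to all three settings unless we say
otherwise.

The repair transitions of a state are thus offered at every visit. Fairness
forbids ignoring these offers forever. An infinite path is
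\begin{itemize}
\item \emph{state fair} if it takes infinitely many repair transitions from
each state at which it is offered repair transitions infinitely often,
\item \emph{transition fair} if it takes infinitely often each repair
transition that is offered infinitely often, and
\item \emph{collectively fair} if it takes infinitely many repair transitions
or is offered them only finitely often.
\end{itemize}
None of these properties depends on a finite prefix of the path.

\paragraph{Running Example.}
We borrow the system of~\cite[Figure~1]{HPSW12}. It has states $1,2,3,4$, with
$\iota=1$ and $F=\{4\}$. The failures are $1\to2$, $2\to3$, and $3\to4$. The
controlled transitions are $3\to2$, $2\to1$, and self-loops at $1,2,3$. There
are no repair transitions.

\section{Resilience through Depth Labels}

For $G\subseteq S\smallsetminus F$, the game $\Gamma_k(G)$ is played on
positions $(s,j)$, where $s\in S$ and $j\in\{0,\ldots,k\}$ counts the failures
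so far. The protagonist chooses a move at $s$. The antagonist executes a
transition of this move or, if $j<k$, may instead execute a failure transition
from $s$ and increment $j$. The protagonist loses at $(s,j)$ if $s\in F$, or if
$j=0$ and $s\notin G$. She wins at $(s,j)$ if $j\geq1$ and $s\in G$. She wins
an infinite play if and only if it contains no failure or is unfair. Strategies
may depend on the history; a \emph{memoryless} strategy depends on $s$ alone.

Every position reached under a winning strategy is again winning. A winning
position stays winning if $G$ grows or $k$ decreases, and also if a positive
$j$ increases.

\begin{definition}[\cite{HPSW12}]
The set $\safe_k(G)\subseteq G$ consists of the states $s$ such that the
protagonist wins $\Gamma_k(G)$ from $(s,0)$. The set $\res_k(G)$ is the
greatest fixed point of the monotone operator $\safe_k$ that is contained in
$G$. A strategy is \emph{$k$-resilient} for $R=\res_k(G)$ if it wins
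$\Gamma_k(R)$ from $(s,0)$ for all $s\in R$. For $\iota\notin F$, the
\emph{resilience level} is
$\km=\sup\{k\mid\iota\in\res_k(S\smallsetminus F)\}$.
\end{definition}

A fixed point of $\safe_{k+1}$ is a fixed point of $\safe_k$, so
$\res_{k+1}(G)\subseteq\res_k(G)$. In running times, a factor $k$ or $\km$ is
read as $1$ when it is $0$. Until Subsection~\ref{ssec:other}, fair means state
fair.

\subsection{Construction of $\res_k$ and $\safe_k$}

We label each state $s$ with a \emph{depth} $d(s)\in\mathbb N_0$.

\begin{definition}
A move at $s$ is \emph{safe} if its transitions lead to depth at most $d(s)$,
and all failure transitions from $s$ lead to depth at most $d(s)+1$. The
\emph{urgent} transitions of a move are its repair transitions or, if it has
none, its controlled transition.
\end{definition}

The constructions of the two sets differ in one detail. For $\safe_k(G)$, the
states in $G$ of positive depth are \emph{exempt}, because reaching them counts
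as a recovery. For $\res_k(G)$, no state is exempt.

\begin{construction}
\label{con:lift}
Start with $d=0$ on $G$ and $d=1$ elsewhere. Repeat the following \emph{round}
until it leaves $d$ unchanged.
\begin{enumerate}
\item \textbf{Mark.} Erase all marks and recorded moves. Mark the exempt
states. Mark each state $s$ of depth $0$ that has a safe move, and record such
a move as $\sigma(s)$. Say that a transition $(s,t)$ \emph{makes progress} if
$d(t)<d(s)$ or $t$ is already marked, and apply the following rule as long as
possible.
\begin{itemize}
\item[\textup{(M)}] If an unmarked state $s$ has a safe move all of whose
urgent transitions make progress, mark $s$ and record this move as $\sigma(s)$.
\end{itemize}
\item \textbf{Lift.} Increment the depth of every unmarked state of depth at
most $k$.
\end{enumerate}
Return $H=\{s\mid d(s)=0\}$ and the memoryless strategy $\sigma$, completed
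arbitrarily.
\end{construction}

\noindent\textbf{Explanation.}
Under safe moves, only a failure can increase the depth, and it does so by at
most one. An antagonist who postpones a repair therefore gains no depth, and
fairness eventually forces him to make progress. The following lemma is all we
need to know about rule~(M).

\begin{lemma}
\label{lem:mark}
After each marking step, the following holds.
\begin{enumerate}
\item[(a)] Every infinite failure-free path that follows the recorded moves and
stays at positive depth is unfair.
\item[(b)] From an unmarked state of depth $j\geq1$, the antagonist can keep
the play on unmarked states of depth $j$, without failures, for as long as the
protagonist chooses safe moves. He can do so in such a way that the play is
fair if this goes on forever.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The depth never increases along the path, so it is eventually constant.
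Among the states visited infinitely often, let $s$ be the one marked first. A
fair path takes some urgent transition of $\sigma(s)$ infinitely often. Its
target has the same depth as $s$ and was therefore marked before $s$, a
contradiction.

(b) As (M) no longer applies, every safe move at an unmarked state has an
urgent transition that makes no progress. It leads to an unmarked state of the
same depth, and the antagonist takes it. He thus takes a repair transition
whenever one is offered.
\end{proof}

\begin{lemma}[Stable depths give a strategy]
\label{lem:sound}
From every $(s,0)$ with $s\in H$, the returned strategy wins $\Gamma_k(G)$ in
the construction of $\safe_k(G)$, and $\Gamma_k(H)$ in the construction of
$\res_k(G)$.
\end{lemma}

\begin{proof}
The play maintains $d(t)\leq j$ at every position $(t,j)$. Indeed, such a state
$t$ was marked in the last round, because it was not lifted. Either $t$ is
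exempt and the protagonist has won, or $\sigma(t)$ is safe and preserves the
inequality. Marked states are not in $F$, and $j=0$ implies
$t\in H\subseteq G$, so she never loses at a position. An infinite play with a
failure has a failure-free suffix that avoids $H$. It is unfair by
Lemma~\ref{lem:mark}(a).
\end{proof}

For the converse, let $R=G$ in the construction of $\safe_k(G)$ and
$R=\res_k(G)$ in the construction of $\res_k(G)$. Let $\delta(s)$ be the least
$j$ such that the protagonist wins $\Gamma_k(R)$ from $(s,j)$, or $k+1$ if
there is none. In both cases, the set we are looking for is
$\safe_k(R)=\{s\mid\delta(s)=0\}$. It is contained in $G$, so $d\leq\delta$
holds initially.

\begin{lemma}[Depths never overshoot]
\label{lem:complete}
Every round preserves $d\leq\delta$.
\end{lemma}

\begin{proof}
Otherwise some unmarked state $s$ has $d(s)=\delta(s)=j\leq k$. Let the
protagonist follow a winning strategy from $(s,j)$, and consider any position
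$(t,j)$ of the play such that $t$ is unmarked and has depth $j$.

The play does not end at $(t,j)$. She cannot have lost, and a win would require
$j\geq1$ and $t\in R$. Then $t$ would be exempt in the case of $\safe_k$, and
would satisfy $d(t)\leq\delta(t)=0$ in the case of $\res_k$.

Moreover, her move at $(t,j)$ is safe. All positions that can follow are
winning, so the transitions of the move lead to states with
$d\leq\delta\leq j$, and the failure transitions lead to states with
$d\leq\delta\leq j+1$. (For $j=k$, the latter holds for all states.)

If $j=0$, then $s$ has a safe move and would have been marked. If $j\geq1$,
then Lemma~\ref{lem:mark}(b) yields an infinite fair play, which she loses.
Both are contradictions.
\end{proof}

\begin{corollary}
\label{cor:correct}
Construction~\ref{con:lift} stops after at most $(k+1)|S|+1$ rounds. It returns
$\safe_k(G)$ with a memoryless winning strategy, or $\res_k(G)$ with a
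memoryless $k$-resilient strategy, respectively.
\end{corollary}

\begin{proof}
Every round but the last increments a depth, and no depth exceeds $k+1$. By
Lemma~\ref{lem:complete}, $H$ contains the set we are looking for.
Lemma~\ref{lem:sound} gives $H\subseteq\safe_k(G)$ in the first case. In the
second it gives $H=\safe_k(H)$, and hence $H\subseteq\res_k(G)$.
\end{proof}

\subsection{Complexity}

\begin{lemma}
\label{lem:round}
A round takes $O(|\T|)$ time.
\end{lemma}

\begin{proof}
One scan of the transitions determines the safe moves. A state that has repair
transitions and a safe move counts its repair transitions that do not yet make
progress, and is marked when this count is zero. A state without repair
transitions is marked as soon as the transition of one of its safe moves makes
progress. It suffices to inspect the incoming transitions of each state once,
when the state is marked.
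\end{proof}

To find $\km$, we let the loop run on. We start the construction of
$\res_0(S\smallsetminus F)$. Whenever it stops with $d(\iota)=0$, we save
$(k,H,\sigma)$, increment $k$, and continue \emph{with the current depths}.
When it stops with $d(\iota)>0$, we return the last saved triple.

\begin{lemma}
\label{lem:kmax}
If $\iota\notin F$ and $\km$ is finite, this procedure returns $\km$,
$\res_{\km}(S\smallsetminus F)$, and a memoryless $\km$-resilient strategy
after at most $(\km+2)(|S|+1)$ rounds in total.
\end{lemma}

\begin{proof}
When $k$ increases, $R=\res_k(S\smallsetminus F)$ can only shrink and the
antagonist gains a failure, so $\delta$ can only grow. Thus $d\leq\delta$ still
holds. Since this inequality and $H\subseteq G$ are all that we used about the
initial depths, the result is correct for each $k$. The procedure ends with
$k=\km+1$. By then, at most $(\km+2)|S|$ rounds have incremented a depth, and
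$\km+2$ rounds have not.
\end{proof}

The case $\km=\infty$ is detected when the loop stops for $k=|S|$ with
$d(\iota)=0$. Some depth in $\{1,\ldots,k\}$ is then unused. No number of
failures takes a play of $\sigma$ from $H$ across this gap, so the proof of
Lemma~\ref{lem:sound} shows that $\sigma$ wins $\Gamma_{k'}(H)$ for all $k'$.

In the running example, the stable depths for $k=0,1,2$ are $(0,0,0,1)$,
$(0,0,1,2)$, and $(0,1,2,3)$. For $k=3$, the next four rounds lift the states
$4,3,2,1$ in this order. Hence $\km=2$, and the only $2$-resilient state
is~$1$.

\subsection{Handling the Other Readings of Fairness}
\label{ssec:other}

The proof for state fairness is complete. For the other two readings, we change
rule~(M) and check Lemma~\ref{lem:mark} again. Lemmas~\ref{lem:sound},
\ref{lem:complete}, and~\ref{lem:kmax} and Corollary~\ref{cor:correct} then
hold with the same proofs.

\paragraph{Transition Fairness.}
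In (M), require only that \emph{some} urgent transition makes progress. In (a),
a fair path takes this very transition infinitely often. In (b), no urgent
transition of a safe move makes progress, and the antagonist takes the repair
transitions of each state in turn. Marking is now plain backward reachability,
so a round still takes $O(|\T|)$ time.

\paragraph{Collective Fairness.}
Replace (M) by two rules.
\begin{itemize}
\item[(C1)] If an unmarked state has a safe move all of whose transitions make
progress, mark it and record this move.
\item[(C2)] Suppose that a simple cycle of controlled transitions runs through
unmarked states, at least one of which has a repair transition. If each
transition of the cycle belongs to a safe move whose repair transitions all
make progress, mark the states of the cycle simultaneously and record these
moves.
\end{itemize}
For (a), consider the path once its depth is constant. Each step leads to a
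state that was marked strictly earlier, unless it takes a controlled transition
of a cycle marked by (C2). The path therefore ends by going round one such
cycle forever. Repairs are offered there but never taken, so the path is
unfair.

For (b), the antagonist takes a repair transition that makes no progress if
there is one. Otherwise, as (C1) does not apply, the move has a controlled
transition that makes no progress, and he takes that. Suppose that he takes no
repair transition from some point on. If a state with a repair transition
occurred twice after this point, the transitions in between would contain a
cycle to which (C2) applies. So the play is fair.

An application of (C1) is found by scanning the transitions. An application of
(C2) is found from the strongly connected components of the graph of eligible
controlled transitions. Both take linear time, so a round takes
$O(|S|\cdot|\T|)$ time. This suffices for $\res_k$ and $\km$. For $\safe_k$, we
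need a better count of the rounds.

\begin{lemma}
\label{lem:few}
With rules \textup{(C1)} and \textup{(C2)}, the construction of $\safe_k(G)$
can be carried out with at most $2k+1$ rounds and $O(|\T|)$ further time.
\end{lemma}

\begin{proof}
Call a state $s\notin G$ \emph{open} if $d(s)<\delta(s)$, and give it the
weight $2\delta(s)-d(s)$, which lies between $3$ and $2k+1$. We show that every
open state of maximal weight is unmarked, and hence lifted. The maximal weight
then drops in each round, and no state is open after $2k$ rounds.

Let $s$ be open and of maximal weight, with $j=d(s)$ and $a=\delta(s)$, so that
$1\leq j<a$. Every state $t\notin G$ satisfies
\begin{equation}
\label{eq:weight}
\delta(t)\geq a\ \Rightarrow\ d(t)\geq j
\qquad\text{and}\qquad
\delta(t)>a\ \Rightarrow\ d(t)\geq j+2 .
\end{equation}
This follows from maximality if $t$ is open, and from $d(t)=\delta(t)$
otherwise.

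Assume that $s$ is marked. From $(s,a-1)$, let the protagonist follow $\sigma$
until the play enters $G$, a failure occurs, or the depth drops below $j$. She
can do so, because the moves recorded by (C1) and (C2) lead only to marked
states or to smaller depth. If the play enters $G$, she wins. If none of the
three events occurs, she wins by Lemma~\ref{lem:mark}(a). Otherwise the play
reaches a state $t\notin G$, either in a position $(t,a)$ with $d(t)\leq j+1$
or in a position $(t,a-1)$ with $d(t)<j$. Both are winning
by~\eqref{eq:weight}. Thus she wins from $(s,a-1)$, contrary to $\delta(s)=a$.

Once no state is open, the remaining rounds only lift states of depth $0$ that
have no safe move. This needs no marking, and the order is irrelevant, since no
lift gives another state of depth $0$ a safe move. These lifts do not change
which failure transitions lead to depth at most $1$. We can therefore check the
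failure transitions once, and then propagate the lifts backwards along repair
and controlled transitions in $O(|\T|)$ time, counting for each state its
controlled successors of depth $0$. One last round provides $\sigma$.
\end{proof}

In the basic and the abstaining setting, the urgent transitions of a safe move
form a safe move themselves, and we let (M) record this smaller move. Each
application of (M) is then an application of (C1), and when (M) no longer
applies, neither does (C1) or (C2). The linear-time round of
Lemma~\ref{lem:round} thus serves for both state and collective fairness, the
two readings that match the attractor used for abstention in~\cite{HPSW12}.
Lemma~\ref{lem:few} now gives $\safe_k(G)$ in $O(k\cdot|\T|)$ time, iterating
it gives $\res_k(G)$ in $O(k\cdot|G|\cdot|\T|)$ time, and Lemma~\ref{lem:kmax}
gives optimal control in $O(\km\cdot|S|\cdot|\T|)$ time. This covers
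Lemmas~3.10 and~3.13 and Corollaries~3.15 and~3.17 of~\cite{HPSW12}.

For the alternative setting, we obtain the following theorem. It implies
Theorem~3.18 of~\cite{HPSW12} under each of the three readings.

\begin{theorem}
Consider the alternative setting. Let $c=1$ under state or transition fairness,
and $c=|S|$ under collective fairness. For all $G\subseteq S\smallsetminus F$
and $k\geq0$, one can construct
\begin{enumerate}
\item $\safe_k(G)$ and a memoryless winning strategy in
$O(k\cdot|S|\cdot|\T|)$ time, and
\item $\res_k(G)$ and a memoryless $k$-resilient strategy in
$O(c\cdot k\cdot|S|\cdot|\T|)$ time.
\end{enumerate}
If $\iota\notin F$ has finite resilience level, then $\km$,
$\res_{\km}(S\smallsetminus F)$, and a memoryless $\km$-resilient strategy can
be constructed in $O(c\cdot\km\cdot|S|\cdot|\T|)$ time. An infinite level is
detected within the same bound, with $|S|$ in place of $\km$.
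\end{theorem}

\begin{proof}
A round takes $O(c\cdot|\T|)$ time. The rounds are counted by
Corollary~\ref{cor:correct}, by Lemma~\ref{lem:kmax} and the remark after it,
and, for $\safe_k(G)$ under collective fairness, by Lemma~\ref{lem:few}.
\end{proof}

\section{Discussion}

The layered construction discards states for several reasons: a failure may
lead too far, a postponed repair may force a bad step, the good region may be
impossible to stay in, or recovery may end in a state that is not resilient
itself. In our construction, each of these leaves a state unmarked, and the
response is always to increment its depth. Depths are never reset, not even
when $k$ grows, so their sum bounds the number of rounds for the entire search
for optimal control.

Under state or transition fairness, forcing the protagonist to move does not
increase our bound for this search. Under collective fairness, the additional
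factor $|S|$ remains, and it is due solely to the repeated search for cycles in
rule~(C2).

\end{document}
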